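\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\OT}{\operatorname{OT}}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cI}{\mathcal I}
\newcommand{\DGW}{\mathcal D}
\newcommand{\Cov}{\mathcal N}
\newcommand{\fd}{\mathfrak d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pair}[2]{\langle #1,#2\rangle}

\title[Gromov--Wasserstein rates and covering dimension]{Sharp Empirical Rates for Gromov--Wasserstein Functionals on Sets of Low Covering Dimension}
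\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the rate of plug-in estimation for the powered $(p,q)$-Gromov--Wasserstein functional when one measure is supported on a set of covering dimension $s$ in $\R^d$ and the other is an arbitrary compactly supported measure in dimension at least $d$. For all real $p\ge2$, $q\ge1$ and $1\le s\le d$, the worst-case error has order
\[
n^{-2/\max\{\fd(s,d),4\}},
\]
up to a logarithm when $\fd(s,d)=4$. The effective dimension $\fd(s,d)$ is given by an explicit recursion, and equals $2s(1-2^{-d/s})$ when $s$ is an integer dividing $d$. The case $s=d$ recovers the known rate for the even-order family, while $s<\fd(s,d)<d$ whenever $s<d$. No estimator achieves a better exponent. The main step is a packing inequality for convex functions, which replaces Bronshtein's entropy bound on sets without smooth structure.
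\end{abstract}

\maketitle

\section{Introduction}

\subsection{Gromov--Wasserstein distance}

The Gromov--Wasserstein (GW) distance of M\'emoli \cite{Memoli} compares two metric measure spaces through the least distortion of pairwise distances that a coupling can achieve. For compactly supported probability measures $\mu$ on $\R^{d_x}$ and $\nu$ on $\R^{d_y}$, the $p$-th power of the $(p,q)$-GW distance is
\[
\DGW(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\iint\bigl|\|x-x'\|^q-\|y-y'\|^q\bigr|^p\,d\pi(x,y)\,d\pi(x',y').
\]
Throughout, $p\ge2$ and $q\ge1$ are fixed real numbers. This range contains M\'emoli's case $(2,1)$ and all even orders $(2r,2k)$. We ask how much $\DGW$ changes when $\mu$ and $\nu$ are replaced by empirical measures of $n$ samples.

Put $d_*=\min\{d_x,d_y\}$. Zhang, Goldfeld, Mroueh and Sriperumbudur \cite{ZGMS} proved the rate $n^{-2/\max\{d_*,4\}}$ for $(p,q)=(2,2)$, with a logarithm at $d_*=4$. Paliy \cite[Theorem 1.1]{Paliy} extended their upper bound to all even orders. Leung, Okada and Wong then treated $(2,1)$ in \cite{LOWa} and all $p>0$, $q\ge1$ in \cite{LOWb}. For $p\ge2$ they obtain the same rate, and they show that its exponent is sharp over all measures on Euclidean balls. For $(2,2)$, Kato and Wang \cite{KW} allow unbounded supports and prove the minimax lower bound $(n\log n)^{-2/d_*}$ for $d_*>4$.

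These bounds do not improve when a support occupies only a thin part of its ambient space. A gain is known for smooth supports. If one measure lives on an $s$-dimensional manifold, then $s$ replaces $d_*$; see Hundrieser, Staudt and Munk \cite{HSM} for optimal transport with smooth costs, and \cite[Theorem 1.2]{LOWb} for GW with geodesic distances. Both arguments apply Bronshtein's entropy bound for convex functions \cite{Bronshtein} in charts. On the other hand, the convergence of $\widehat\mu_n$ to $\mu$ in Wasserstein distance is controlled by covering numbers alone \cite{WB}. One might therefore expect the GW rate $n^{-2/\max\{s,4\}}$ for every support of covering dimension $s$.

We show that this expectation is false, and we find the correct rate. It is governed by an effective dimension that lies strictly between the covering dimension and the ambient dimension.

\subsection{Notation}

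The closed Euclidean ball is $B_d(x,\lambda)$. The Borel probability measures on $E$ form the set $\cP(E)$, and $\Pi(\mu,\nu)$ is the set of couplings. Angle brackets denote both the inner product and the integral of a function against a signed measure. Covering numbers at radius $t$ are written $\Cov(t,\cdot,\cdot)$, and the Euclidean metric is omitted. We use $\vee$, $\wedge$, $a_+=a\vee0$ and $\{s\}=s-\lfloor s\rfloor$. For real $d\ge1$, set
\[
\rho_n(d):=n^{-2/(d\vee4)}(\log(en))^{\mathbf 1_{\{d=4\}}}.
\]

For real $1\le s\le d$, let $\cP_d(s,A,R)$ consist of the probability measures on $\R^d$ whose support $\cX$ has diameter at most $R$ and satisfies
\begin{equation}\label{eq:cover}
\Cov(\lambda R,\cX)\le A\lambda^{-s},\qquad 0<\lambda\le1.
\end{equation}
When $s=d$ and $A\ge3^d$, condition \eqref{eq:cover} holds automatically.

Define $b_j=1$ for integers $j\le0$, and
\begin{equation}\label{eq:b}
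b_j=\tfrac12\Bigl((1-\{s\})\,b_{j-\lfloor s\rfloor}+\{s\}\,b_{j-\lfloor s\rfloor-1}\Bigr),\qquad j\ge1.
\end{equation}
For integer $s$ this says $b_j=2^{-\lceil j/s\rceil}$ for $j\ge1$. The \emph{effective dimension} is
\[
\fd(s,d):=2(b_1+\dots+b_d).
\]
Constants may depend on $p,q,A$ and the ambient and covering dimensions. They never depend on $n$, $R$ or the measures.

\subsection{Main Result}

Let $\widehat\mu_n$ and $\widehat\nu_n$ be the empirical measures of two independent i.i.d.\ samples of size $n$ from $\mu$ and $\nu$.

\begin{theorem}\label{thm:main}
Let $\mu\in\cP_{d_x}(s_x,A,R)$ and $\nu\in\cP_{d_y}(s_y,A,R)$, and set
\[
\fd_*:=\fd(s_x,d_x)\wedge\fd(s_y,d_y).
\]
For all real $p\ge2$, $q\ge1$ and all $n\ge1$,
\[
\E\bigl|\DGW(\mu,\nu)-\DGW(\widehat\mu_n,\widehat\nu_n)\bigr|
\le CR^{pq}\rho_n(\fd_*)
=CR^{pq}\begin{cases}
n^{-1/2},&\fd_*<4,\\
n^{-1/2}\log(en),&\fd_*=4,\\
n^{-2/\fd_*},&\fd_*>4.
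\end{cases}
\]
\end{theorem}

The exponent is optimal whenever $s_y\ge d_x$. This includes the case in which $d_x\le d_y$ and nothing is assumed about $\nu$ beyond bounded support.

\begin{theorem}\label{thm:lower}
Suppose that $s_y\ge d_x$, so that $\fd_*=\fd(s_x,d_x)$, and that $A$ exceeds a constant depending only on $d_x$. For all sufficiently large $n$,
\begin{align}
\sup_{\mu,\nu}\E\bigl|\DGW(\mu,\nu)-\DGW(\widehat\mu_n,\widehat\nu_n)\bigr|&\ge cR^{pq}\,n^{-2/(\fd_*\vee4)},\label{eq:low-plug}\\
\inf_{\widehat D}\sup_{\mu,\nu}\E\bigl|\DGW(\mu,\nu)-\widehat D\bigr|&\ge cR^{pq}\bigl(n^{-1/2}\vee(n\log n)^{-2/\fd_*}\bigr).\label{eq:low-mm}
\end{align}
The suprema are over the pairs in Theorem~\ref{thm:main}, and the infimum is over all estimators based on the two samples.
\end{theorem}

\begin{remark}\label{rem:values}
In Section~\ref{sec:dimension} we check that $\fd(d,d)=d$, that
\[
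s<\fd(s,d)\le\frac{s+d}2\quad\text{and}\quad\fd(s,d)<2s\qquad\text{if }s<d,
\]
and that
\[
\fd(s,d)=\begin{cases}(s+d)/2,&d\le s+\lfloor s\rfloor,\\ 2s(1-2^{-d/s}),&s\text{ is an integer dividing }d.\end{cases}
\]
Thus \cite[Theorem 1.1]{Paliy} is the case $s_x=d_x$, $s_y=d_y$, $(p,q)=(2r,2k)$ of Theorem~\ref{thm:main}. Suppose now that $s_x<d_x=d_*$. For $d_*>4$ we improve the Euclidean bounds of \cite{ZGMS,Paliy,LOWa,LOWb} by a power of $n$, and for $d_*=4$ we remove their logarithm.

For example, take a set of covering dimension $3$ in $\R^6$ and any compactly supported second measure on $\R^6$. The earlier bound is $n^{-1/3}$, and the manifold results would suggest $n^{-1/2}$. The true worst-case order is $n^{-4/9}$.
\end{remark}

\begin{remark}
We do not decide whether the logarithm at $\fd_*=4$ is needed, or whether the one in \eqref{eq:low-mm} can be removed. When both $s_x<d_y$ and $s_y<d_x$, Theorem~\ref{thm:main} still applies, but we do not claim that it is sharp.
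\end{remark}

\subsection{Proof Strategy}

The argument has four parts.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item \emph{Pass to transport potentials.} As in \cite{ZGMS,Paliy}, we bound the error by empirical processes over the potentials of a family of transport costs. We use the family from \cite{LOWb}. The reduction itself, and the fact that this family has entropy exponent below $2$, come from that paper. We include short proofs of the versions we need.
\item \emph{Turn shattered sets into convex functions.} A set shattered by the potentials on either space yields a convex function with many well-exposed affine pieces over $\cX$. This is a combinatorial form of the lower complexity adaptation of \cite{HSM}.
\item \emph{Count the pieces at several scales.} This is the main new step. Each piece has an ellipsoidal shape, and each spatial scale gives a volume inequality. No single scale handles all shapes, but a fixed list of $d+1$ scales does. Optimizing the list produces \eqref{eq:b}. We use Minty's change of variables \cite{Minty}, and we pair a convex body with its polar as is done in polytope approximation \cite{AFM}.
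\item \emph{Realize the worst shape.} The lower bounds use an anisotropic grid with spacings $\eps^{1-b_1},\dots,\eps^{1-b_d}$. A fixed-point argument places the second measure so as to compensate for the quadratic part of the GW objective.
\end{enumerate}
Section~\ref{sec:prelim} contains the preliminaries. Sections~\ref{sec:upper} and~\ref{sec:lower} prove Theorems~\ref{thm:main} and~\ref{thm:lower}. Two auxiliary lemmas are proved in the appendices.

\section{Background and preliminaries}\label{sec:prelim}

\subsection{Classical optimal transport}

Let $\cX,\cY$ be compact, let $c:\cX\times\cY\to[0,L]$ be continuous, and put $\OT_c(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi$. Define
\begin{align*}
\cF_c&:=\bigl\{\min_{y\in\cY}(c(\cdot,y)-\psi(y)):\psi\in C(\cY),\ |\psi|\le L\bigr\},\\
\cG_c&:=\bigl\{\min_{x\in\cX}(c(x,\cdot)-\varphi(x)):\varphi\in C(\cX),\ |\varphi|\le L\bigr\}.
\end{align*}
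These functions take values in $[-L,2L]$. Kantorovich duality \cite[Theorem 5.10]{Villani} gives an optimal dual pair $(\varphi,\psi)$ in which each function is the $c$-transform of the other. Normalizing by $\max\psi=0$ gives $0\le\varphi\le L$ and $-L\le\psi\le0$, so $(\varphi,\psi)\in\cF_c\times\cG_c$. This pair is dual feasible for any other marginals. Hence
\begin{equation}\label{eq:ot}
|\OT_c(\mu,\nu)-\OT_c(\mu',\nu')|\le\sup_{\varphi\in\cF_c}|\Pair{\mu-\mu'}{\varphi}|+\sup_{\psi\in\cG_c}|\Pair{\nu-\nu'}{\psi}|.
\end{equation}

\subsection{Shattering and covering numbers}

A class $\cF$ \emph{$t$-shatters} points $x_1,\dots,x_N$ if there are levels $h_1,\dots,h_N$ with the following property. For each $S\subset\{1,\dots,N\}$, some $f\in\cF$ has $f(x_i)\le h_i$ for $i\in S$ and $f(x_i)\ge h_i+t$ for $i\notin S$. Let $\fat(\cF,t)$ be the largest such $N$.

We use a theorem of Rudelson and Vershynin \cite[Theorem 1.3]{RV}. If there is $a>1$ with $\fat(\cF,at)\le\frac12\fat(\cF,t)$ for all $t>0$, then
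\[
\log\Cov(t,\cF,L^2(P))\le C_a\fat(\cF,ct)
\]
for all $t>0$ and all finitely supported probability measures $P$. Here $c>0$ is an absolute constant.

\begin{lemma}\label{lem:RV}
If $\fat(\cF,t)\le Vt^{-\gamma}$ for all $t>0$, then $\log\Cov(t,\cF,L^2(P))\le C_\gamma Vt^{-\gamma}$ for all $t>0$ and all finitely supported $P$.
\end{lemma}

\begin{proof}
Adjoin new points $1,2,\dots$ to the domain. Let $\cF'$ consist of all extensions of members of $\cF$ whose value at $j$ lies in $[0,(V/j)^{1/\gamma}]$. Then
\[
\lfloor Vt^{-\gamma}\rfloor\le\fat(\cF',t)\le2\lfloor Vt^{-\gamma}\rfloor.
\]
The quoted theorem therefore applies to $\cF'$ with any $a\ge4^{1/\gamma}$. Restrict to the original domain.
\end{proof}

We also use symmetrization and Dudley's bound in the following standard form \cite[Chapters 4--5]{Wainwright}. If $\cF$ is bounded by $B$ and separable in the sup norm, then
\begin{equation}\label{eq:dudley}
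\E\sup_{f\in\cF}|\Pair{\mu-\widehat\mu_n}{f}|\le C\inf_{0<\tau\le B}\Bigl\{\tau+\frac1{\sqrt n}\int_\tau^{2B}\sup_P\sqrt{\log\bigl(2\Cov(t,\cF,L^2(P))\bigr)}\,dt\Bigr\},
\end{equation}
where $P$ ranges over finitely supported probability measures.

\subsection{The effective dimension}\label{sec:dimension}

Fix $1\le s\le d$. Induction in \eqref{eq:b} shows that $(b_j)$ is positive and nonincreasing, with $b_1=\dots=b_{\lfloor s\rfloor}=1/2$. Let $g:\R\to\R$ be the continuous function with $g(0)=0$ and slope $b_j$ on $[j-1,j]$. It is increasing and concave, and $g(t)=t$ for $t\le0$. Moreover,
\begin{equation}\label{eq:g}
2g(j)=s+g(j-s),\qquad j=0,1,2,\dots.
\end{equation}
Indeed, both sides vanish at $j=0$, and \eqref{eq:b} says that their increments agree. We write
\[
\gamma:=g(d)=\fd(s,d)/2.
\]
By \eqref{eq:g}, $\fd(s,d)=s+g(d-s)$, and induction gives $g(j)<s$ for every $j$. Also $0<g(t)\le t/2$ for $t>0$, with equality on the right when $t\le\lfloor s\rfloor$. These facts, together with a geometric sum for integer $s$, give the formulas in Remark~\ref{rem:values}.

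For $a,v\ge0$, put
\begin{equation}\label{eq:phi}
\phi(a,v):=a\wedge(v-a)_+=a-(2a-v)_++(a-v)_+.
\end{equation}
The next lemma identifies $\gamma$ as the value of a max-min problem. Part (a) drives the upper bound and part (b) the lower bound.

\begin{lemma}\label{lem:game}
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item There are $v_0,\dots,v_d\in(0,1]$ such that every $a\in[0,\infty)^d$ satisfies
\[
\min_{0\le j\le d}\Bigl\{s(1-v_j)+\sum_{l=1}^d\phi(a_l,v_j)\Bigr\}\le\gamma.
\]
\item For every $v\in[0,1]$, we have $s(1-v)+\sum_{l=1}^d\phi(b_l,v)\ge\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(a):} Let $v_j$ be a supergradient of $g$ at $j-s$. Order the coordinates so that $a_1\ge\dots\ge a_d$, and put $P(j)=a_1+\dots+a_j$. Choose $j\in\{0,\dots,d\}$ maximizing $P(j)-g(j)$. Set $v=v_j$, and let $k$ be the number of coordinates exceeding $v$. Then
\[
\sum_l(2a_l-v)_+\ge2P(j)-jv,\qquad\sum_l(a_l-v)_+=P(k)-kv.
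\]
By \eqref{eq:phi} and the choice of $j$,
\[
\sum_l\phi(a_l,v)\le P(d)+P(k)-2P(j)+(j-k)v\le g(d)+g(k)-2g(j)+(j-k)v.
\]
Concavity gives $g(k)\le g(j-s)+(k-j+s)v$. By \eqref{eq:g}, the last display is therefore at most $\gamma-s+sv$.

\textbf{(b):} For some $j\in\{0,\dots,d\}$ we have $\sum_l(2b_l-v)_+=2g(j)-jv$. Since $v\le1$,
\[
\sum_l(b_l-v)_+=\max_{t\le d}\,(g(t)-tv)\ge g(j-s)-(j-s)v.
\]
Substitute both relations in \eqref{eq:phi} and use \eqref{eq:g}.
\end{proof}

\subsection{Regularity of the kernel}

Put $F(u,w)=\bigl|\|u\|^q-\|w\|^q\bigr|^p$. Let $F_1(u,w)=\nabla_uF(u,w)$ for $u\ne0$, and set $F_1(0,w)=0$.

\begin{lemma}\label{lem:kernel}
There is $L=L(p,q)\ge1$ such that, on $\{\|u\|,\|w\|\le2\}$, the function $F$ is bounded by $L$ and $L$-Lipschitz. If also $\|u+h\|\le2$, the remainder $E=F(u+h,w)-F(u,w)-\Pair{F_1(u,w)}{h}$ satisfies
\[
E\le L\|h\|^2,\qquad|E|\le L\|h\|,\qquad\|u\|\,|E|\le L\|h\|^2.
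\]
\end{lemma}

\begin{proof}
Boundedness and the Lipschitz property are clear, and they give the second estimate. Write $a=\|u\|^q$ and $b=\|w\|^q$. For $u\ne0$,
\[
\nabla_u^2F=p(p-1)|a-b|^{p-2}\nabla a\,\nabla a^\top+p\operatorname{sgn}(a-b)|a-b|^{p-1}\nabla^2a.
\]
Here $0\preceq\nabla^2a\preceq q^2\|u\|^{q-2}I$ and $-C\le\operatorname{sgn}(a-b)|a-b|^{p-1}\le\|u\|^{q(p-1)}$. Since $q\ge1$ and $pq\ge2$,
\[
-C\|u\|^{-1}I\preceq\nabla_u^2F\preceq CI.
\]
This proves the first estimate when the segment $[u,u+h]$ avoids $0$. It follows for all $u\ne0$ by continuity in $h$, after embedding $\R$ in $\R^2$ if necessary. For $u=0$, we have $E\le\|h\|^{pq}\le C\|h\|^2$. The third estimate follows from the Hessian bounds when $\|h\|\le\|u\|/2$, and from the second estimate otherwise.
\end{proof}

For $z=(x,y)$ and $z'=(x',y')$, write $K(z,z')=F(x-x',y-y')$ and $Q(\pi)=\iint K\,d\pi\,d\pi$. The functional $\DGW=\min Q$ is unchanged by translating either measure, and is multiplied by $R^{pq}$ when both are dilated by $R$. We may therefore take $R=1$ from now on.

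\section{Proof of the main theorem}\label{sec:upper}

By symmetry, assume that $\fd_*=\fd(s_x,d_x)$, and write $s=s_x$, $d=d_x$ and $\gamma=\fd_*/2$. Translate the supports $\cX$ and $\cY$ into the unit balls, and put $\cZ=\cX\times\cY$.

\subsection{Reduction to a fixed cost family}

For $\omega\in\cP(\cZ)$, let $c_\omega(z)=\int K(z,z')\,d\omega(z')$. Define
\[
\cF:=\bigcup_\omega\cF_{c_\omega},\qquad\cG:=\bigcup_\omega\cG_{c_\omega}.
\]
The following is a version of \cite[Proposition 2.1]{LOWb}.

\begin{proposition}\label{prop:reduction}
For all $\mu,\mu'\in\cP(\cX)$ and $\nu,\nu'\in\cP(\cY)$,
\[
|\DGW(\mu,\nu)-\DGW(\mu',\nu')|\le2\sup_{\varphi\in\cF}|\Pair{\mu-\mu'}{\varphi}|+2\sup_{\psi\in\cG}|\Pair{\nu-\nu'}{\psi}|.
\]
In particular, $\DGW$ is Lipschitz in total variation for measures on the unit balls.
\end{proposition}

\begin{proof}
Let $\pi'$ minimize $Q$ on $\Pi(\mu',\nu')$. The function $(\pi,\omega)\mapsto\int c_\omega\,d(\pi-\pi')$ is affine and weakly continuous in each variable on the compact convex sets $\Pi(\mu,\nu)$ and $\cP(\cZ)$. The minimax theorem \cite{Sion} gives
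\[
\min_\pi\max_\omega\int c_\omega\,d(\pi-\pi')
=\max_\omega\Bigl\{\OT_{c_\omega}(\mu,\nu)-\int c_\omega\,d\pi'\Bigr\}
\le\sup_\omega\bigl\{\OT_{c_\omega}(\mu,\nu)-\OT_{c_\omega}(\mu',\nu')\bigr\}.
\]
Take a minimizing $\pi$ and set $\omega=(\pi+\pi')/2$. Since $K$ is symmetric,
\[
\DGW(\mu,\nu)-\DGW(\mu',\nu')\le Q(\pi)-Q(\pi')=2\int c_\omega\,d(\pi-\pi').
\]
Apply \eqref{eq:ot}, and then exchange the two pairs of measures.
\end{proof}

\begin{lemma}\label{lem:costs}
There is $\kappa<2$ such that $\log\Cov(t,\{c_\omega:\omega\in\cP(\cZ)\},\|\cdot\|_\infty)\le Ct^{-\kappa}$ for all $t>0$, with the centers chosen in the family.
\end{lemma}

The proof is in Appendix~\ref{app:costs}.

\subsection{A packing inequality for convex functions}

\begin{proposition}\label{prop:packing}
Let $\cX\subset\R^d$ satisfy \eqref{eq:cover} with $R=1$, and let $0<\eps<1$. Suppose that $x_1,\dots,x_N\in\cX$ and that $\ell_1,\dots,\ell_N$ are $1$-Lipschitz affine functions with
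\begin{equation}\label{eq:margin}
\ell_i(x_i)\ge\ell_j(x_i)+\eps\qquad\text{for all }i\ne j.
\end{equation}
Then $N\le C_dA\,\eps^{-\fd(s,d)/2}$.
\end{proposition}

\begin{proof}
\textbf{Step 1: two convex sets for each point.}
Adjoin $2d$ affine functions with gradients $\pm e_1,\dots,\pm e_d$, placed so low that each is at most $\ell_i(x_i)-\eps$ at every $x_i$. Let $f$ be the maximum of all $N+2d$ functions. Its Legendre transform $f^*$ is a polyhedral convex function. Its domain is the convex hull of the gradients, a full-dimensional polytope in the unit ball. Define
\[
G_i(\xi):=f(x_i)+f^*(\xi)-\Pair{\xi}{x_i}\ge0.
\]
This convex function vanishes at $\xi_i:=\nabla\ell_i$.

Let $i\ne j$. Each of the affine functions lies at least $\eps$ below $f$ at one of $x_i,x_j$. Hence $2f(\frac{x_i+x_j}2)\le f(x_i)+f(x_j)-\eps$. The Fenchel--Young inequality at the midpoint gives
\begin{equation}\label{eq:sep}
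G_i(\xi)+G_j(\xi)\ge\eps\qquad\text{for all }\xi.
\end{equation}
Put $\eta=\eps/5$ and
\[
S_i:=\{\xi:G_i(\xi)\le\eta\},\qquad
H_i:=\{h:|\Pair{h}{\xi-\xi'}|\le\eta/2\text{ for all }\xi,\xi'\in S_i\}.
\]
Each $S_i$ is a compact convex subset of the unit ball with nonempty interior.

\medskip
\textbf{Step 2: disjointness at every scale.}
We claim that, for each $\lambda>0$, the convex sets
\[
Z_i^\lambda:=S_i+\lambda^{-1}(x_i+H_i)
\]
are pairwise disjoint. Take $i\ne j$, $\xi\in S_i$, $\xi'\in S_j$, $h\in H_i$ and $h'\in H_j$. The numbers $T=G_i(\xi')$ and $T'=G_j(\xi)$ are finite, and both are at least $4\eta$ by \eqref{eq:sep}. From the definition of $G_i$ and $G_j$,
\[
\Pair{\xi-\xi'}{x_i-x_j}=T+T'-G_i(\xi)-G_j(\xi')\ge T+T'-2\eta.
\]
Convexity of $G_i$ gives $\xi_i+\frac\eta T(\xi'-\xi_i)\in S_i$, so $|\Pair{h}{\xi'-\xi_i}|\le T/2$. It follows that $|\Pair{h}{\xi-\xi'}|\le(T+\eta)/2$. In the same way, $|\Pair{h'}{\xi-\xi'}|\le(T'+\eta)/2$. Therefore
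\[
\Pair{\xi-\xi'}{(x_i+h)-(x_j+h')}\ge\frac{T+T'}2-3\eta\ge\eta>0.
\]
If $\xi+\lambda^{-1}(x_i+h)=\xi'+\lambda^{-1}(x_j+h')$, the left side would equal $-\lambda\|\xi-\xi'\|^2\le0$. This proves the claim.

\medskip
\textbf{Step 3: a volume inequality at every scale.}
John's theorem gives a point $\zeta_i$ and a centered ellipsoid $E_i$ with
\[
\zeta_i+E_i\subset S_i\subset\zeta_i+dE_i.
\]
Let $E_i$ have orthonormal axes $e_{i1},\dots,e_{id}$ and semi-axis lengths $\eps^{a_{i1}},\dots,\eps^{a_{id}}$. Then $a_{il}\ge0$ and $\|\zeta_i\|\le1$. Since $S_i-S_i\subset2dE_i$, the set $H_i$ contains the vectors $\pm(20d)^{-1}\eps^{1-a_{il}}e_{il}$.

Fix $v\in[0,1]$ and take $\lambda=\eps^{1-v}$. The convex set $Z_i^\lambda$ contains the cross-polytope with center $\zeta_i+x_i/\lambda$ whose half-diagonal in direction $e_{il}$ has length
\[
\frac1{20d}\Bigl(1\wedge\bigl(\eps^{a_{il}}\vee\eps^{v-a_{il}}\bigr)\Bigr)=\frac{\eps^{\phi(a_{il},v)}}{20d}.
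\]
If $x_i\in B_d(x,\lambda)$, this cross-polytope lies in $B_d(x/\lambda,3)$. By Step 2, the volumes of the cross-polytopes belonging to one ball $B_d(x,\lambda)$ sum to at most $C_d$. Covering $\cX$ by at most $A\lambda^{-s}$ such balls gives
\begin{equation}\label{eq:volume}
\sum_{i=1}^N\eps^{\,s(1-v)+\sum_l\phi(a_{il},v)}\le C_dA.
\end{equation}

\medskip
\textbf{Step 4: combining the scales.}
The numbers $a_{il}$ do not depend on $v$. Sum \eqref{eq:volume} over the values $v_0,\dots,v_d$ from Lemma~\ref{lem:game}(a). Every index $i$ contributes at least $\eps^\gamma$, so $N\eps^\gamma\le(d+1)C_dA$.
\end{proof}

\subsection{Entropy of the dual potential classes}

\begin{proposition}\label{prop:fat}
For every $\omega\in\cP(\cZ)$ and $t>0$,
\[
\fat(\cF_{c_\omega},t)\vee\fat(\cG_{c_\omega},t)\le Ct^{-\gamma}.
\]
\end{proposition}

\begin{proof}
Write $c=c_\omega$. No point is shattered when $t>3L$, so assume $t\le3L$. We first show that an $N$-point set shattered by either class yields pairs $(x_i,y_i)\in\cZ$ and numbers $h_i,k_i$ with
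\begin{equation}\label{eq:system}
c(x_j,y_j)\le h_j+k_j,\qquad c(x_i,y_j)\ge h_i+k_j+t\quad(i\ne j).
\end{equation}
Suppose that $\cF_c$ shatters $x_1,\dots,x_N$ with levels $h_i$. For each $j$, choose $\varphi_j=\min_y(c(\cdot,y)-\psi_j(y))$ that is at most $h_j$ at $x_j$ and at least $h_i+t$ at every other $x_i$. Let $y_j$ attain the minimum at $x_j$, and put $k_j=\psi_j(y_j)$. This gives \eqref{eq:system}. The system \eqref{eq:system} is symmetric in the two spaces, so the same argument applies to $\cG_c$.

Put $\xi_j=\int F_1(x_j-x',y_j-y')\,d\omega(x',y')$, so that $\|\xi_j\|\le L$. Integrating the first estimate of Lemma~\ref{lem:kernel} and using \eqref{eq:system}, we obtain
\[
t\le h_j-h_i+\Pair{\xi_j}{x_i-x_j}+L\|x_i-x_j\|^2\qquad(i\ne j).
\]
The right side equals $\ell_i(x_i)-\ell_j(x_i)$ for the affine functions
\[
\ell_j(x):=-h_j-\Pair{\xi_j}{x-x_j}+L\bigl(\|x\|^2-\|x-x_j\|^2\bigr).
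\]
Their gradients $2Lx_j-\xi_j$ have norm at most $3L$. Apply Proposition~\ref{prop:packing} to the functions $\ell_j/(4L)$, with $\eps=t/(4L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\|c-c'\|_\infty\le t/2$, each member of $\cF_c$ is within $t/2$ in the sup norm of a member of $\cF_{c'}$, and likewise for $\cG_c$. Take a $t/2$-net of costs from Lemma~\ref{lem:costs}. For each cost in the net, apply Proposition~\ref{prop:fat} and Lemma~\ref{lem:RV}. This gives, for all finitely supported $P$ on $\cX$ and $P'$ on $\cY$,
\[
\log\Cov(t,\cF,L^2(P))\vee\log\Cov(t,\cG,L^2(P'))\le C(t^{-\gamma}+t^{-\kappa}).
\]
Both classes are bounded by $2L$, and are separable as subsets of $C(\cX)$ and $C(\cY)$. Since $\kappa<2$, Proposition~\ref{prop:reduction} and \eqref{eq:dudley} yield
\[
\E\bigl|\DGW(\mu,\nu)-\DGW(\widehat\mu_n,\widehat\nu_n)\bigr|\le\frac C{\sqrt n}+C\inf_{0<\tau\le1}\Bigl\{\tau+\frac1{\sqrt n}\int_\tau^1t^{-\gamma/2}\,dt\Bigr\}.
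\]
With $\tau=n^{-1/(\gamma\vee2)}$, the right side is at most $C\rho_n(2\gamma)=C\rho_n(\fd_*)$.
\end{proof}

\section{Lower bound}\label{sec:lower}

Write $s=s_x$, $d=d_x$ and $\gamma=\fd(s,d)/2$. The parametric term comes from the two-point example of \cite[Section 4]{Paliy}. For $\mu=(1-t)\delta_0+t\delta_{e_1}$ and $\nu=\delta_0$, we have $\DGW(\mu,\nu)=2t(1-t)$. The sample laws at $t=1/4$ and $t=1/4+n^{-1/2}/10$ have bounded Kullback--Leibler divergence. Le Cam's two-point method therefore bounds the risk of every estimator below by $cn^{-1/2}$. This proves Theorem~\ref{thm:lower} when $\gamma\le2$.

From now on, assume $\gamma>2$. Then $s>2$, so $b_1=b_2=1/2$. Both measures will be supported in $B_d(0,1/2)$, with $\R^d$ regarded as a subspace of $\R^{d_y}$. Since $s_y\ge d$, the covering condition on $\nu$ then holds automatically.

\subsection{Anchors}

We constrain the optimal coupling by placing atoms on the coordinate axes, a device also used in \cite{LOWb}. Put $z_0=0$ and $z_l=\frac l{4d}e_l$ for $1\le l\le d$. Fix a probability measure $\sigma=\sum_{l=1}^d\sigma_l\delta_{z_l}$ with all $\sigma_l>0$ and $\sigma_1=7/8$. Let
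\[
c(x,y):=\sum_{l=1}^d\sigma_lF(x-z_l,y-z_l).
\]

\begin{lemma}\label{lem:anchors}
There is $\tau\in(0,\frac1{8d})$ such that, for all $0<\theta\le1/8$ and $\mu',\nu'\in\cP(B_d(0,\tau))$,
\[
\DGW\bigl((1-\theta)\sigma+\theta\mu',(1-\theta)\sigma+\theta\nu'\bigr)=\min_{\pi\in\Pi(\mu',\nu')}\Bigl\{2\theta(1-\theta)\int c\,d\pi+\theta^2Q(\pi)\Bigr\}.
\]
\end{lemma}

\begin{proof}
Call $B_d(0,\tau),\{z_1\},\dots,\{z_d\}$ clusters, with centers $z_0,\dots,z_d$. The right side is the minimum of $Q$ over couplings that match each cluster with itself.

Let $\pi$ be any coupling of the two mixtures, and let $t$ be the mass it places on pairs from different clusters. The two mixtures give equal mass to each cluster. Rematching this mass within clusters therefore produces a coupling $\pi'$ with $|\pi-\pi'|(\R^{2d})\le2t$.

Define $K_0$ and $Q_0$ by replacing every argument of $K$ by the center of its cluster. Then $|K-K_0|\le C\tau$ and $Q_0(\pi')=0$. Both mixtures give mass at least $3/4$ to $z_1$, so $\pi\{(z_1,z_1)\}\ge1/2$. The distances $\|z_l-z_1\|$, $0\le l\le d$, are distinct. Hence $Q_0(\pi)\ge c_0t$, where $c_0>0$ does not depend on $\tau$ or $\theta$. It follows that $Q(\pi)-Q(\pi')\ge(c_0-4C\tau)t$, which is nonnegative for small $\tau$.
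\end{proof}

Set $\bar y=-\frac\tau{2\sqrt d}(1,\dots,1)$. Since $\|\bar y-z_l\|>\|z_l\|>0$ for $1\le l\le d$, the cost $c$ is smooth near $(0,\bar y)$. Its mixed Hessian there is
\[
H:=D_y\nabla_xc(0,\bar y)=\sum_{l=1}^d\kappa_l\,z_l(z_l-\bar y)^\top,\qquad\text{with all }\kappa_l\ne0.
\]
The vectors $z_l$ form a basis. So do the vectors $z_l-\bar y$, because they are the columns of a positive definite matrix. Thus $H$ is invertible. Write $\bar\xi=\nabla_xc(0,\bar y)$.

\subsection{An anisotropic grid}

Let $0<\eps<1$, and let $\delta>0$ be a small constant to be fixed independently of $\eps$. Until it is fixed, implied constants are independent of both $\eps$ and $\delta$. Let $M_l$ be the least power of two that is at least $\eps^{-b_l}$, and put
\[
\cI:=\prod_{l=1}^d\{0,\dots,M_l-1\},\qquad N:=|\cI|\in[\eps^{-\gamma},2^d\eps^{-\gamma}].
\]
For $i\in\cI$ and $x=(x^{(1)},\dots,x^{(d)})$, define
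\[
x_i:=\delta^3\bigl(\eps^{1-b_1}i_1,\dots,\eps^{1-b_d}i_d\bigr),\qquad f(x):=\frac1{2\delta}\sum_{l=1}^d\eps^{2b_l-1}(x^{(l)})^2.
\]
Since $0<b_l\le1/2$, we have $\|x_i\|=O(\delta^3)$ and $\|\nabla f(x_i)\|=O(\delta^2)$. Moreover,
\begin{gather}
\delta^3\eps\|i-j\|\le\|x_i-x_j\|\le\delta^3\sqrt\eps\,\|i-j\|,\label{eq:spacing}\\
f(x_i)-f(x_j)-\Pair{\nabla f(x_j)}{x_i-x_j}=\tfrac12\delta^5\eps\|i-j\|^2.\label{eq:bregman}
\end{gather}

\begin{lemma}\label{lem:grid}
The set $\{x_i:i\in\cI\}\cup\{z_1,\dots,z_d\}$ satisfies \eqref{eq:cover} with $R=1$ and a constant $A$ depending only on $d$.
\end{lemma}

\begin{proof}
Let $\lambda=\eps^{1-v}$ with $v\in[0,1]$. The $l$-th coordinate of the grid takes at most $2\eps^{-b_l}$ values, all in an interval of length $2\eps^{1-2b_l}$. These values can be covered by
\[
C_d\,\eps^{-(b_l\wedge(2b_l-v)_+)}=C_d\,\eps^{\phi(b_l,v)-b_l}
\]
intervals of length $\lambda/\sqrt d$. By Lemma~\ref{lem:game}(b), the product over $l$ is at most $C_d\eps^{-s(1-v)}=C_d\lambda^{-s}$. For $\lambda<\eps$, use $N\le2^d\eps^{-\gamma}\le2^d\lambda^{-s}$. The anchors require at most $d$ further balls.
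\end{proof}

We now place the points $y_j$ of the second measure. Let $\bar\alpha$ be the uniform distribution on $\cI$. For $\beta\in\cP(\cI)$, put
\[
\Xi_j^\beta:=\nabla_xc(x_j,y_j)+2\delta^3\sum_{j'}\beta_{j'}F_1(x_j-x_{j'},y_j-y_{j'}).
\]
This is a continuous function of $(y_j)_j\in B_d(\bar y,\delta)^{\cI}$, and it equals $\bar\xi+H(y_j-\bar y)+O(\delta^2)$. Hence the map
\[
(y_j)_j\longmapsto\Bigl(y_j-H^{-1}\bigl(\Xi_j^{\bar\alpha}-\bar\xi+\nabla f(x_j)\bigr)\Bigr)_j
\]
has every component within $O(\delta^2)$ of $\bar y$. For small $\delta$, it maps $B_d(\bar y,\delta)^{\cI}$ into itself. By Brouwer's theorem, we may fix points $y_j\in B_d(\bar y,\delta)$ with
\begin{equation}\label{eq:fixed}
\Xi_j^{\bar\alpha}=\bar\xi-\nabla f(x_j)\qquad\text{for all }j\in\cI.
\end{equation}

Define $\theta$ by $\theta/(2(1-\theta))=\delta^3$. For $\alpha,\beta\in\cP(\cI)$, set
\[
\mu_\alpha:=(1-\theta)\sigma+\theta\sum_i\alpha_i\delta_{x_i},\qquad
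\nu_\beta:=(1-\theta)\sigma+\theta\sum_j\beta_j\delta_{y_j}.
\]
By Lemma~\ref{lem:grid}, every such pair is admissible in Theorem~\ref{thm:lower}. Let $W(\alpha,\beta)$ be the minimum of $\E\|I-J\|^2$ over random pairs with $I\sim\alpha$ and $J\sim\beta$.

To describe the error terms, put $\psi(j)=\Pair{\bar\xi}{x_j}-f(x_j)$ and $r_{jj'}=\|x_j-x_{j'}\|\vee\delta^3\eps$. Let $\mathcal H$ consist of the following functions of $j'\in\cI$:
\begin{itemize}[leftmargin=2em]
\item $\psi(j')$ and $c(x_{j'},y_{j'})$;
\item for each $j$, the functions $\delta^3\eps/r_{jj'}$ and $F(x_j-x_{j'},y_j-y_{j'})$, and the $d$ coordinates of $F_1(x_j-x_{j'},y_j-y_{j'})$.
\end{itemize}
These $O(N)$ functions are bounded by a constant. Write $e(\beta)=\max_{h\in\mathcal H}|\Pair{\beta-\bar\alpha}{h}|$.

\begin{proposition}\label{prop:embed}
One can fix $\delta$ and $c_1>0$, independently of $\eps$, so that the following holds. If $\alpha,\beta\in\cP(\cI)$ and $e(\beta)\le\eps$, then
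\[
c_1\eps W(\alpha,\beta)-C\mathcal E\le\DGW(\mu_\alpha,\nu_\beta)-\DGW(\mu_{\bar\alpha},\nu_{\bar\alpha})\le3c_1\eps W(\alpha,\beta)+C\mathcal E,
\]
where $\mathcal E=|\Pair{\alpha-\bar\alpha}{\psi}|+e(\beta)$.
\end{proposition}

\begin{proof}
For small $\delta$, Lemma~\ref{lem:anchors} shows that $\DGW(\mu_\alpha,\nu_\beta)$ is $2\theta(1-\theta)$ times the minimum of
\[
\Phi:=\E\,c(x_I,y_J)+\delta^3\,\E F(x_I-x_{I'},y_J-y_{J'}).
\]
Here $(I,J)$ ranges over pairs with marginals $\alpha,\beta$, and $(I',J')$ is an independent copy. Let $\Phi_\beta$ be the same expression with $I=J\sim\beta$. Put $\Delta=x_I-x_J$ and $\Delta'=x_{I'}-x_{J'}$.

Expand $F$ at $u=x_J-x_{J'}$ with increment $h=\Delta-\Delta'$. Both vectors lie in the lattice generated by the grid, so each is zero or has norm at least $\delta^3\eps$. By the last two estimates of Lemma~\ref{lem:kernel}, the absolute value of the remainder is at most
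\[
\frac{L\|h\|^2}{r_{JJ'}}\le\frac{2L(\|\Delta\|^2+\|\Delta'\|^2)}{r_{JJ'}}.
\]
Expand the smooth function $c$ as well. Independence and the identity $F_1(-u,-w)=-F_1(u,w)$ give
\begin{equation}\label{eq:expand}
\bigl|\Phi-\Phi_\beta-\E\Pair{\Xi_J^\beta}{\Delta}\bigr|\le C\Bigl(1+\max_j\sum_{j'}\frac{\delta^3\beta_{j'}}{r_{jj'}}\Bigr)\E\|\Delta\|^2.
\end{equation}

To bound the sum, recall that $b_1=b_2=1/2$. Group the indices $j'$ according to the value of $k=|j_1-j_1'|\vee|j_2-j_2'|$. This gives
\[
\sum_{j'}\frac{\delta^3\bar\alpha_{j'}}{r_{jj'}}\le\frac1{M_1^2}\Bigl(\frac1\eps+\sum_{k=1}^{M_1}\frac{8k}{k\sqrt\eps}\Bigr)\le9.
\]
Since $e(\beta)\le\eps$, the corresponding sum for $\beta$ is at most $10$. By \eqref{eq:spacing}, the right side of \eqref{eq:expand} is thus $O(\delta^6\eps\,\E\|I-J\|^2)$.

The definition of $\mathcal H$ gives $|\Phi_\beta-\Phi_{\bar\alpha}|+\max_j\|\Xi_j^\beta-\Xi_j^{\bar\alpha}\|\le Ce(\beta)$. By \eqref{eq:fixed} and \eqref{eq:bregman},
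\[
\E\Pair{\Xi_J^{\bar\alpha}}{\Delta}=\Pair{\alpha-\beta}{\psi}+\tfrac12\delta^5\eps\,\E\|I-J\|^2.
\]
Combining these estimates, uniformly over couplings,
\[
\Phi=\Phi_{\bar\alpha}+\bigl(\tfrac12+O(\delta)\bigr)\delta^5\eps\,\E\|I-J\|^2+O(\mathcal E).
\]
Fix $\delta$ so that the factor in parentheses lies in $[\frac14,\frac34]$, and minimize over couplings. The case $\alpha=\beta=\bar\alpha$ shows that $\DGW(\mu_{\bar\alpha},\nu_{\bar\alpha})=2\theta(1-\theta)\Phi_{\bar\alpha}$. The claim follows with $c_1=\theta(1-\theta)\delta^5/2$.
\end{proof}

\subsection{The plug-in estimator}

\begin{proof}[Proof of \eqref{eq:low-plug}]
Take $\eps=(8n)^{-1/\gamma}$, so that $8n\le N\le Cn$. Sample from $\mu_{\bar\alpha}$ and $\nu_{\bar\alpha}$, recording the index in $\cI$ of each observation that is not an anchor. With probability tending to one, each sample has at least $\theta n/2$ such observations. On this event, let $\widehat\alpha$ and $\widehat\beta$ be the empirical distributions of their indices.

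Hoeffding's inequality and a union bound over $\mathcal H$ and the anchors show that, with probability tending to one,
\[
e(\widehat\alpha)+e(\widehat\beta)+\|\widehat\mu_n-\mu_{\widehat\alpha}\|_{\rm TV}+\|\widehat\nu_n-\nu_{\widehat\beta}\|_{\rm TV}\le C\sqrt{\frac{\log n}n}=o(\eps).
\]
The last equality uses $\gamma>2$.

The support of $\widehat\alpha$ has at most $n$ points, so its expected $\widehat\beta$-mass is at most $n/N\le1/8$. With probability at least $3/4-o(1)$, that mass is at most $1/2$, and then $W(\widehat\alpha,\widehat\beta)\ge1/2$. Proposition~\ref{prop:embed} and the total variation bound in Proposition~\ref{prop:reduction} now give
\[
\DGW(\widehat\mu_n,\widehat\nu_n)-\DGW(\mu_{\bar\alpha},\nu_{\bar\alpha})\ge c_1\eps/4
\]
with probability at least $1/2$ for large $n$. Since $1/\gamma=2/\fd_*$, this proves \eqref{eq:low-plug}.
\end{proof}

\subsection{Arbitrary estimators}

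We follow the moment-matching method of Wu and Yang \cite{WY}, which was brought to optimal transport by Niles-Weed and Rigollet \cite{NWR} and to quadratic GW by Kato and Wang \cite{KW}. Priors of the following kind appear in \cite{NWR}; Appendix~\ref{app:moments} gives a direct construction.

\begin{lemma}\label{lem:moments}
There are absolute constants $T_0,C$ with the following property. For all $T\ge T_0$ and integers $k\ge2$, there are random variables $U\in[1,Tk^2]$ and $V\in[0,Tk^2]$ with equal moments up to order $k$, such that
\[
\E U^2=\E V^2\le C,\qquad\E|U-1|\le C/T,\qquad\mathbb P(V=0)\ge2/5.
\]
\end{lemma}

\begin{proof}[Proof of \eqref{eq:low-mm}]
Let $T$ be a large constant, $k=\lceil\log n\rceil$ and $\eps=(100Tnk)^{-1/\gamma}$. Take i.i.d.\ copies $(U_i)_{i\in\cI}$ of $U$, and put $\alpha_i^U=U_i/\sum_jU_j$. Define $\alpha^V$ in the same way, with $\alpha^V=\bar\alpha$ if all $V_i$ vanish. We compare the random pairs $(\mu_{\alpha^U},\nu_{\bar\alpha})$ and $(\mu_{\alpha^V},\nu_{\bar\alpha})$.

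\medskip
\textbf{Step 1: the values of $\DGW$ are separated.}
For any $h:\cI\to\R$,
\[
\Pair{\alpha^U-\bar\alpha}{h}=\frac{\sum_i(U_i-\E U)\bigl(h(i)-\Pair{\bar\alpha}{h}\bigr)}{\sum_iU_i}.
\]
The denominator is at least $N$, so
\begin{equation}\label{eq:linear}
\E|\Pair{\alpha^U-\bar\alpha}{h}|\le\frac CN\Bigl(\sum_ih(i)^2\Bigr)^{1/2}.
\end{equation}
The same bound holds for $\alpha^V$ on the event $\sum_iV_i\ge N/2$, whose probability tends to one. Under both priors, the error $\mathcal E$ of Proposition~\ref{prop:embed} is therefore $O(N^{-1/2})=o(\eps)$ in probability.

With probability tending to one, $\alpha^V$ vanishes on at least a third of $\cI$. In that case $W(\alpha^V,\bar\alpha)\ge1/3$.

To bound $W(\alpha^U,\bar\alpha)$, let $\mathcal B_m$ be the partition of $\cI$ into dyadic boxes with sides $2^m\wedge M_l$, for $0\le m\le\log_2M_1$. Since $2^{m-1}\le\eps^{-1/2}$, the $l$-th side is at least $4^{(m-1)b_l}$. Each box thus has at least $4^{(m-1)\gamma}$ points. We also have $\sum_i|\alpha_i^U-\bar\alpha_i|\le\frac2N\sum_i|U_i-1|$. Together with \eqref{eq:linear}, these facts give
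\[
\E\sum_{B\in\mathcal B_m}|\alpha^U(B)-\bar\alpha(B)|\le C\bigl(T^{-1}\wedge2^{-m\gamma}\bigr).
\]
Match as much mass as possible inside the boxes of $\mathcal B_0$, then inside those of $\mathcal B_1$, and so on. The mass left after stage $m$ is $\frac12\sum_{B\in\mathcal B_m}|\alpha^U(B)-\bar\alpha(B)|$. Mass matched at stage $m+1$ travels squared distance at most $d\,4^{m+1}$. Hence
\[
\E W(\alpha^U,\bar\alpha)\le C\sum_{m\ge0}4^m\bigl(T^{-1}\wedge2^{-m\gamma}\bigr).
\]
Since $\gamma>2$, we may fix $T$ so that this is at most $1/200$. Then $W(\alpha^U,\bar\alpha)\le1/20$ with probability at least $9/10$.

By Proposition~\ref{prop:embed}, the difference $\DGW(\mu_\alpha,\nu_{\bar\alpha})-\DGW(\mu_{\bar\alpha},\nu_{\bar\alpha})$ is at most $c_1\eps/6$ with probability at least $9/10-o(1)$ for $\alpha=\alpha^U$. It is at least $c_1\eps/4$ with probability $1-o(1)$ for $\alpha=\alpha^V$.

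\medskip
\textbf{Step 2: the samples are indistinguishable.}
Given $(U_i)$, draw independent Poisson counts with means $2nU_i/N$, and do the same for $(V_i)$. All these means are at most $M:=k/50$. Expand $e^{-t}t^a/a!$ in powers of $t$ and use the equality of moments. The two unconditional laws of a single count differ in total variation by at most
\[
\sum_{a+b>k}\frac{M^{a+b}}{a!\,b!}=\sum_{m>k}\frac{(2M)^m}{m!}\le\sum_{m>k}\Bigl(\frac{2eM}m\Bigr)^m\le e^{-2k}.
\]
The laws of the count vectors therefore differ by at most $Ne^{-2k}=o(1)$.

Since $\E U=\E V\ge1$, the total count is at least $n$ with probability tending to one. List the counted indices in uniformly random order and keep the first $n$. Given the weights and a total count of at least $n$, these indices are i.i.d.\ from $\alpha^U$ or $\alpha^V$, respectively. A sample from $(\mu_\alpha,\nu_{\bar\alpha})$ can be generated from them without knowing $\alpha$. So the laws of the data under the two priors differ by $o(1)$ in total variation.

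Now compare any estimator with the midpoint of the gap found in Step 1. Under one of the two priors, its error is at least $c_1\eps/24$ with probability at least $9/20-o(1)$. Since $\eps$ has order $(n\log n)^{-2/\fd_*}$, this proves \eqref{eq:low-mm}.
\end{proof}

\begin{remark}
For integer $s$, the lower bounds persist when the support of $\mu$ must lie in a Lipschitz image of $[0,1]^s$, with a sufficiently large fixed Lipschitz constant. To see this, group the coordinates by their residue modulo $s$. The grid becomes a product of $s$ grids, each with exponents $1/2,1/4,\dots$. Each factor lies on a tree whose $m$-th generation has $O(\eps^{-(1-2^{1-m})})$ segments of length $O(\eps^{1-2^{1-m}})$. There are at most $d$ generations, so the tree has bounded length and is traced by a curve with bounded Lipschitz constant. The anchors can be added by Lipschitz extension. Thus a Lipschitz parametrization does not suffice for the manifold rate.
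\end{remark}

\appendix

\section{Covering the cost family}\label{app:costs}

This is Maurey's sampling argument for convex hulls; compare \cite{CKP} and \cite[Lemma 3.12]{LOWb}.

\begin{proof}[Proof of Lemma~\ref{lem:costs}]
The costs take values in $[0,L]$, so it suffices to treat small $t$. Put $D=d_x+d_y$ and $h=t^{2/(D+2)}$. Let $z\mapsto z^h$ be a measurable nearest-point map onto an $h$-net of $\cZ$ with $M\le Ch^{-D}$ points. Write
\[
c_\omega=\int K(\cdot,z^h)\,d\omega(z)+\int\bigl(K(\cdot,z)-K(\cdot,z^h)\bigr)\,d\omega(z).
\]
The first integral is a convex combination of $M$ fixed functions. Rounding its coefficients down to multiples of $t/M$ changes it by at most $Lt$.

The second integrand is a $2L$-Lipschitz function bounded by $Lh$. Draw $k=\lceil C(h/t)^2\log(1/t)\rceil$ independent points from $\omega$. By Hoeffding's inequality and a union bound over a $t$-net of $\cZ$, some outcome $z_1,\dots,z_k$ makes
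\[
\frac1k\sum_{i=1}^k\bigl(K(\cdot,z_i)-K(\cdot,z_i^h)\bigr)
\]
uniformly $Ct$-close to the second integral. Moving the $2k$ points $z_i,z_i^h$ to the $t$-net adds an error of at most $2Lt$.

We have covered the family at radius $Ct$ by at most $(1+M/t)^M(Ct^{-D})^{2k}$ functions. The logarithm of this number is at most $Ct^{-2D/(D+2)}\log^2(1/t)$. Moving the centers into the family at most doubles the radius. Any $\kappa\in(\frac{2D}{D+2},2)$ therefore works.
\end{proof}

\section{Moment matching}\label{app:moments}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
For large $T$, the polynomial
\[
\Omega(t):=t(t-1)(t-2)\Bigl(1-\frac{2t}T\Bigr)\prod_{j=1}^k\Bigl(1-\frac t{Tj^2}\Bigr)
\]
has $k+4$ simple roots. By Lagrange interpolation, the signed measure $\sum_{\Omega(t)=0}\delta_t/\Omega'(t)$ annihilates all polynomials of degree at most $k+2$. In particular, its negative and positive parts have the same mass $Z$. Divide them by $Z$ to obtain the laws of $U$ and $V$, respectively. Their moments agree as required.

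Uniformly in $k$, we have $\Omega'(0)=2$, $\Omega'(1)=-1+O(1/T)$, $\Omega'(2)>0$ and $|\Omega'(T/2)|\ge cT^2$. Furthermore,
\[
\prod_{\substack{1\le m\le k\\m\ne j}}\Bigl|1-\frac{j^2}{m^2}\Bigr|=\frac{(k-j)!\,(k+j)!}{2\,(k!)^2}\ge\frac12,
\]
which gives $|\Omega'(Tj^2)|\ge cT^2j^6$. It follows that $U\ge1$, that $Z=1+O(1/T)$, and that $\mathbb P(V=0)=1/(2Z)\ge2/5$ for large $T$. Finally,
\[
\E|U-1|\le\frac CT\sum_{j\ge1}j^{-4},\qquad\E U^2\le1+C\sum_{j\ge1}j^{-2}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{AFM} S. Arya, G. D. da Fonseca and D. M. Mount, \emph{Polytope approximation and the Mahler volume}, Proc. ACM--SIAM Symposium on Discrete Algorithms, 2012.
\bibitem{Bronshtein} E. M. Bronshtein, \emph{$\eps$-entropy of convex sets and functions}, Siberian Math. J. 17 (1976).
\bibitem{CKP} B. Carl, I. Kyrezi and A. Pajor, \emph{Metric entropy of convex hulls in Banach spaces}, J. London Math. Soc. 60 (1999).
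\bibitem{HSM} S. Hundrieser, T. Staudt and A. Munk, \emph{Empirical optimal transport between different measures adapts to lower complexity}, Ann. Inst. Henri Poincar\'e Probab. Stat. 60 (2024).
\bibitem{KW} K. Kato and B. Wang, \emph{Convergence of empirical Gromov--Wasserstein distance}, arXiv:2508.03985.
\bibitem{LOWa} P. K. Leung, R. Okada and S. L.-H. Wong, \emph{Sample complexity for the 2-Gromov--Wasserstein distance}, arXiv:2607.27514.
\bibitem{LOWb} P. K. Leung, R. Okada and S. L.-H. Wong, \emph{The rate of convergence of empirical $(p,q)$-Gromov--Wasserstein distances}, arXiv:2611.26499.
\bibitem{Memoli} F. M\'emoli, \emph{Gromov--Wasserstein distances and the metric approach to object matching}, Found. Comput. Math. 11 (2011).
\bibitem{Minty} G. J. Minty, \emph{Monotone (nonlinear) operators in Hilbert space}, Duke Math. J. 29 (1962).
\bibitem{NWR} J. Niles-Weed and P. Rigollet, \emph{Estimation of Wasserstein distances in the spiked transport model}, Bernoulli 28 (2022).
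\bibitem{Paliy} V. Paliy, \emph{Empirical convergence of even-order Gromov--Wasserstein functionals}, arXiv:2605.11108.
\bibitem{RV} M. Rudelson and R. Vershynin, \emph{Combinatorics of random processes and sections of convex bodies}, Ann. of Math. 164 (2006), 603--648.
\bibitem{Sion} M. Sion, \emph{On general minimax theorems}, Pacific J. Math. 8 (1958).
\bibitem{Villani} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.
\bibitem{Wainwright} M. J. Wainwright, \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}, Cambridge University Press, 2019.
\bibitem{WB} J. Weed and F. Bach, \emph{Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance}, Bernoulli 25 (2019).
\bibitem{WY} Y. Wu and P. Yang, \emph{Minimax rates of entropy estimation on large alphabets via best polynomial approximation}, IEEE Trans. Inform. Theory 62 (2016).
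\bibitem{ZGMS} Z. Zhang, Z. Goldfeld, Y. Mroueh and B. K. Sriperumbudur, \emph{Gromov--Wasserstein distances: entropic regularization, duality and sample complexity}, Ann. Statist. 52 (2024).
\end{thebibliography}

\end{document}
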